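# Prune and Generalize: Sharp PAC-Bayesian Bounds for Binary Activated Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the PAC-Bayesian bound of Letarte et al. (2019) for aggregated networks with sign activation, whose complexity term is exponential in the depth. We make two contributions. (i) For the same predictor and the same inequality, we give an explicit complexity term that is never larger, grows only logarithmically with the original one, and is independent of the widths when the weight vectors of the neurons are bounded. (ii) We prove lower bounds. For $L$ layers of width $d$ within unit distance of the prior, the complexity drops from $d^{L-2}/2$ to $O(d^2L^2\ln d)$, and this order is optimal. The analysis uses an exact representation of a Gaussian sign neuron as a random majority vote over few of its inputs. It also tightens the later bounds for networks aggregated without a tree.

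## 1 Introduction

The PAC-Bayesian theory provides nonvacuous guarantees for neural networks with random weights (Langford and Caruana, 2001; Dziugaite and Roy, 2017). Letarte et al. (2019) obtained such a guarantee for a deterministic predictor, by averaging *binary activated multilayer* (BAM) networks. To compute the average layer by layer, they unfold the network into a tree. Their bound pays for every copy of every weight in this tree, so the cost of a layer is multiplied by the product of all later widths.

Biggs and Guedj (2021) and Fortier-Dubois et al. (2023) both identify this exponential penalty as an obstacle to certifying deep architectures. They avoid it by averaging without the tree. This gives a different predictor, whose complexity is half the squared distance to the prior. For one hidden layer, Biggs and Guedj (2022) bound the error of an erf network through a majority vote over a fixed number of sampled neurons. That is the closest precursor of our construction, but their vote is a proxy whose mean differs from the network output. Width-free bounds for ordinary networks, such as those of Golowich et al. (2018), concern neurons that apply a fixed activation to a linear form, which the aggregated neurons do not. To our knowledge, the penalty has not been reduced for the tree predictor itself.

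We reduce it in two ways, without changing the predictor or its empirical loss. First, each neuron reads only a random subset of its inputs, and the subtrees that are not read cost nothing. Second, the remaining copies of a weight share one cost. We then show that the resulting dependence on the depth is optimal in the worst case.

**Organisation of the paper.** Section 2 recalls the setting and the known bounds, and expresses the erf function through majority votes. Section 3 applies this to one hidden layer, and Section 4 to any depth. The main theorem is in Section 5 and the lower bounds are in Section 6. Section 7 lists what remains open. Proofs are in Appendix A.

## 2 Framework and notation

Inputs are vectors $\mathbf x\in\mathbb R^{d_0}\setminus\{\mathbf 0\}$ and labels are $y\in\{-1,1\}$. A BAM network has $L\ge2$ layers of sizes $d_1,\dots,d_L$, with $d_L=1$, and computes
$$f_\theta(\mathbf x)=\operatorname{sgn}(\mathbf W_L\operatorname{sgn}(\cdots\operatorname{sgn}(\mathbf W_1\mathbf x))).$$
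The matrix $\mathbf W_k$ has rows $\mathbf w_k^j$ and $D_k=d_kd_{k-1}$ entries. The vector $\theta\in\mathbb R^D$ gathers all $D=\sum_kD_k$ weights. The prior parameters $\mu\in\mathbb R^D$, with matrices $\mathbf U_k$ and rows $\mathbf u_k^j$, do not depend on the sample. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and
$$\sigma(t)=\operatorname{erf}(t/\sqrt2)=2\Phi(t)-1 .$$

The *tree aggregation* of Letarte et al. (2019) is $G_\theta=G_L^1$, where
$$G_1^j(\mathbf x)=\sigma\Big(\frac{\mathbf w_1^j\cdot\mathbf x}{\|\mathbf x\|}\Big),\qquad G_{k+1}^j(\mathbf x)=\mathbb E\,\sigma\Big(\frac{\mathbf w_{k+1}^j\cdot\mathbf s}{\sqrt{d_k}}\Big),\tag{1}$$
and $s_1,\dots,s_{d_k}$ are independent signs with means $G_k^i(\mathbf x)$. Equivalently, unfold the network into its computation tree. Each neuron of layer $k$ then has $d^\dagger_{k+1}=\prod_{i=k+1}^Ld_i$ copies, with $d^\dagger_{L+1}=1$. Give the copies independent weights with law $\mathcal N(\mathbf w_k^j,I)$. The expected output is $G_\theta(\mathbf x)$.

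The *plain aggregation* is $F_\theta=\mathbb E_{\tilde\theta\sim\mathcal N(\theta,I_D)}f_{\tilde\theta}$. The two aggregations coincide when $L=2$.

### 2.1 Known PAC-Bayesian bounds

Let $S$ be a sample of $n$ independent examples from a distribution $\mathcal D$. We use the linear loss $\frac12(1-yf(\mathbf x))$, with expectation $\mathcal L_{\mathcal D}(f)$ and sample mean $\widehat{\mathcal L}_S(f)$. We write $\mathrm{KL}$ for the Kullback-Leibler divergence and $\mathrm{kl}(q\|p)$ for its value on Bernoulli laws.

**Theorem 1** (Seeger, 2002; Maurer, 2004). *Let $n\ge2$, let $\xi(n)=e^{1/(12n)}\sqrt{\pi n/2}+2$, and fix a distribution $P$ on classifiers. With probability at least $1-\delta$, every distribution $Q$ satisfies*
$$n\,\mathrm{kl}\big(\mathbb E_{f\sim Q}\widehat{\mathcal L}_S(f)\,\big\|\,\mathbb E_{f\sim Q}\mathcal L_{\mathcal D}(f)\big)\le\mathrm{KL}(Q\|P)+\ln\frac{\xi(n)}\delta .$$

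The constant $\xi(n)$ is the moment bound in Theorem 1 of Maurer (2004), usually rounded up to $2\sqrt n$. For $n\ge100$ we have $\xi(n)\le\frac32\sqrt n$.

For $q\in[0,1]$ and $\varepsilon>0$, set
$$\mathrm{kl}^{-1}(q,\varepsilon)=\sup\{p:\mathrm{kl}(q\|p)\le\varepsilon\}=\inf_{C>0}\frac{1-e^{-Cq-\varepsilon}}{1-e^{-C}} .$$
The second equality is proved by Letarte et al. (2019) as part of their main theorem, which follows.

**Theorem 2** (Letarte et al., 2019, Theorem 3). *With probability at least $1-\delta$, every $\theta$ satisfies*
$$\mathcal L_{\mathcal D}(G_\theta)\le\mathrm{kl}^{-1}\Big(\widehat{\mathcal L}_S(G_\theta),\ \tfrac1n\big[\mathcal K(\theta,\mu)+\ln\tfrac{2\sqrt n}\delta\big]\Big),\qquad \mathcal K(\theta,\mu)=\frac12\sum_{k=1}^Ld^\dagger_{k+1}\|\mathbf W_k-\mathbf U_k\|_F^2 .$$

Fortier-Dubois et al. (2023) state the same inequality for $F_\theta$, with $\frac12\|\theta-\mu\|^2$ in place of $\mathcal K$.

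### 2.2 Elementary building block: erf as a mixture of majority votes

For odd $N$, let $\mathrm{Maj}_N(t)$ be the expected majority of $N$ independent signs of mean $t$. Set $\mathrm{Maj}_0=0$.

**Lemma 3.** *For $A>0$, the weights*
$$\pi_A(0)=2\Phi(-A),\qquad \pi_A(N)=2\phi(A)\frac{A^N}{N!!}\quad(N=1,3,5,\dots)$$
*form a probability distribution, and*
$$\sigma(At)=\sum_N\pi_A(N)\,\mathrm{Maj}_N(t)\qquad\text{for all }t\in[-1,1].\tag{2}$$
*The mean of $\pi_A$ is $A\chi(A)$, where $\chi(A)=2\phi(A)+A\sigma(A)\le\sqrt{1+A^2}$.*

The proof is in Appendix A.1. Equation (2) is a *Bernoulli factory* in the sense of Keane and O'Brien (1994): it turns signs of mean $t$ into one sign of mean exactly $\sigma(At)$. The number of signs is drawn before any of them is seen. This will let us prune a network once for all inputs $\mathbf x$.

## 3 The case of one hidden layer

Consider a neuron with weights $\mathbf w\in\mathbb R^d$ and input $\mathbf s\in\{-1,1\}^d$. The usual *Gaussian gate* draws $\mathbf v\sim\mathcal N(\mathbf w,I)$ and returns $\operatorname{sgn}(\mathbf v\cdot\mathbf s)$. Its mean is $\sigma(\mathbf w\cdot\mathbf s/\sqrt d)$ (see Germain et al., 2009), and it reads all $d$ inputs. We build a gate with the same mean that reads few of them.

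### 3.1 Sparse gates

Fix a parameter $m\in(0,\infty)$ and let
$$g_i=\sqrt{\frac{m^2}{d^2}+\frac{w_i^2}{d}},\qquad A=\sum_{i=1}^dg_i\le\sqrt{m^2+\|\mathbf w\|^2},\tag{3}$$
where the inequality is Cauchy-Schwarz. The *sparse gate* first draws $N\sim\pi_A$.

- If $N=0$, it draws a fair sign and returns that sign on every input.
- Otherwise it draws $N$ independent pairs $(i_t,\epsilon_t)\in\{1,\dots,d\}\times\{-1,1\}$, giving $(i,\epsilon)$ the probability $(g_i+\epsilon w_i/\sqrt d)/(2A)$. On input $\mathbf s$ it returns $\operatorname{sgn}\big(\sum_t\epsilon_ts_{i_t}\big)$.

The outcome of these draws is the *label* of the gate, and its law is denoted $q^m_{\mathbf w}$. The gate *reads* input $i$ if some $i_t$ equals $i$. Set
$$\rho_i(\mathbf w)=\min\big\{1,\ g_i\sqrt{1+A^2}\big\},\qquad\kappa(\mathbf w)=1+\frac{\sqrt{1+A^2}}m .\tag{4}$$
We let $m=\infty$ stand for the Gaussian gate, with label $\mathbf v$ and $\rho_i=\kappa=1$.

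**Lemma 4.** *For all $m\in(0,\infty]$ and all $\mathbf w,\mathbf u\in\mathbb R^d$:*

*(a) the mean output of the gate on any $\mathbf s\in\{-1,1\}^d$ is $\sigma(\mathbf w\cdot\mathbf s/\sqrt d)$;*

*(b) the gate reads input $i$ with probability at most $\rho_i(\mathbf w)$;*

*(c) $\mathrm{KL}(q^m_{\mathbf w}\|q^m_{\mathbf u})\le\frac12\kappa(\mathbf w)\|\mathbf w-\mathbf u\|^2$.*

The proof is in Appendix A.2. Sampling inputs according to their weights is a classical way to approximate a predictor (Schapire et al., 1998; Barron and Klusowski, 2018). Here the random vote size removes the approximation error. The form of $g_i$ is that of the hypentropy parametrization of Ghai et al. (2020).

### 3.2 Pruning the hidden layer

Let $L=2$. Use a sparse gate for the output neuron, and draw Gaussian weights only for the hidden neurons that it reads. By Lemma 4(a), the expected output is still $G_\theta$. Apply the same recipe to $\mu$ to obtain the prior. By the chain rule, the divergence is at most
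$$\frac{\kappa(\mathbf w_2)}2\|\mathbf w_2-\mathbf u_2\|^2+\frac12\sum_{i=1}^{d_1}\rho_i(\mathbf w_2)\,\|\mathbf w_1^i-\mathbf u_1^i\|^2 .$$
For example, take $m=1$ and suppose that every entry of $\mathbf w_2$ is $\pm R/\sqrt{d_1}$. Then $\rho_i\le(R^2+\frac32)/d_1$, so the cost of the first layer in Theorem 2 is multiplied by at most this factor.

## 4 Extension to multilayer networks

Let $H_\theta$ be either $G_\theta$ or $F_\theta$. Its *graph* is the computation tree in the first case and the layered network in the second. A node has *type* $(k,j)$ if it is a copy of neuron $j$ of layer $k$. In both graphs, a node of layer $k+1$ has exactly one child of each type $(k,i)$.

**Pruned networks.** Fix $m\in(0,\infty]$. Give each node of type $(k,j)$ an independent label, with law $q^m_{\mathbf w_k^j}$ if $k\ge2$. Nodes of the first layer always use the Gaussian gate $\operatorname{sgn}(\mathbf v\cdot\mathbf x)$, and we set $\kappa(\mathbf w_1^j)=1$.

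The root is *active*, and so is every node read by an active node. Erase the labels of the other nodes. What remains determines the output on every $\mathbf x$, and we call its law $Q_\theta^m$.

**Effective number of copies.** Let $\nu_L^1=1$ and, for $k=L-1,\dots,1$,
$$\nu_k^i=\sum_{j=1}^{d_{k+1}}\nu_{k+1}^j\,\rho_i(\mathbf w_{k+1}^j).\tag{5}$$
When $H_\theta=F_\theta$, the right-hand side is replaced by its minimum with $1$. Put
$$\omega_k^j=\nu_k^j\,\kappa(\mathbf w_k^j),\qquad\bar\omega_k=\frac1{d_k}\sum_j\omega_k^j .$$
These numbers depend on $\theta$ and $m$, but not on the prior. For $m=\infty$, we have $\omega_k^j=d^\dagger_{k+1}$ for $G_\theta$ and $\omega_k^j=1$ for $F_\theta$.

**Proposition 5.** *The expected output under $Q^m_\theta$ is $H_\theta(\mathbf x)$, for every $\mathbf x$. Moreover, for every $\tilde\theta\in\mathbb R^D$ with rows $\tilde{\mathbf w}_k^j$,*
$$\mathrm{KL}(Q_\theta^m\|Q_{\tilde\theta}^m)\le\frac12\sum_{k,j}\omega_k^j\|\mathbf w_k^j-\tilde{\mathbf w}_k^j\|^2 .\tag{6}$$

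**Sharing the cost between copies.** Equation (6) charges each active copy separately, although all copies of a neuron have the same parameters. A prior that mixes over $\tilde\theta$ exploits this. We use the following form of the resolvability bound (Barron, 1998).

**Lemma 6.** *Let $(Q_z)$ be a measurable family of distributions, let $\Pi$ be a measure of mass $Z\in(0,\infty)$, and let $P=Z^{-1}\int Q_z\,\Pi(dz)$. If $\mathrm{KL}(Q\|Q_z)\le f(z)$ for all $z$, with $f$ measurable and possibly infinite, then*
$$\mathrm{KL}(Q\|P)\le\ln Z-\ln\int e^{-f}\,d\Pi .$$

Both statements are proved in Appendix A.3. We will take $\Pi$ to be a mixture of Gaussians over a grid of variances, in the spirit of Langford and Caruana (2001) and Dziugaite and Roy (2017).

## 5 A PAC-Bayesian bound without the exponential penalty

**Complexity term.** Let $v_k=\|\mathbf W_k-\mathbf U_k\|_F^2/D_k$ and $\mathcal M=\{2^l:l\in\mathbb Z\}\cup\{\infty\}$. The price of selecting a scale $x$ is $\gamma(x)=2\ln(17+|\log_2x|)$, with the conventions $\gamma(0)=\infty$ and $\gamma(\infty)=0$. Define
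$$\mathcal K^\star(\theta,\mu)=\inf_{m\in\mathcal M}\Bigg\{\gamma(m)+\sum_{k=1}^L\min\bigg[\frac12\sum_{j=1}^{d_k}\omega_k^j\|\mathbf w_k^j-\mathbf u_k^j\|^2,\ \ \frac{D_k}2\ln(4+4\bar\omega_kv_k)+\gamma(v_k)+\ln L\bigg]\Bigg\}.\tag{7}$$
For a given $m$, the expression in braces takes $O(D)$ operations to evaluate, through the backward pass (5). Restricting the infimum to finitely many $m$ keeps the following bound valid.

**Theorem 7.** *Let $H_\theta$ be $G_\theta$ or $F_\theta$, let $\mu\in\mathbb R^D$ and let $n\ge100$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, every $\theta\in\mathbb R^D$ satisfies*
$$\mathcal L_{\mathcal D}(H_\theta)\le\mathrm{kl}^{-1}\Big(\widehat{\mathcal L}_S(H_\theta),\ \tfrac1n\big[\mathcal K^\star(\theta,\mu)+\ln\tfrac{2\sqrt n}\delta\big]\Big).$$

**Comparison with earlier bounds.** Let $R_k=\max_j\|\mathbf w_k^j\|$ and $r_k=\max_j\|\mathbf w_k^j-\mathbf u_k^j\|$.

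**Corollary 8.**

*(a) For $G_\theta$ we have $\mathcal K^\star\le\mathcal K$. For $F_\theta$ we have $\mathcal K^\star\le\frac12\|\theta-\mu\|^2$.*

*(b) For $G_\theta$,*
$$\mathcal K^\star\le\frac D2\ln\Big(4+\frac{8\mathcal K}D\Big)+L\ln L+L\,\gamma(d_2^\dagger+2\mathcal K).$$
*In particular, if $d\ge2$, $d_0,\dots,d_{L-1}\le d$ and $\|\theta-\mu\|\le d^L$, then $\mathcal K^\star=O(d^2L^2\ln d)$.*

*(c) For both predictors, with $\kappa_1=1$ and $\kappa_k=1+\sqrt{2+R_k^2}$ for $k\ge2$,*
$$\mathcal K^\star\le6+\frac12\sum_{k=1}^L\kappa_k\,r_k^2\prod_{l=k+1}^L\min\Big\{d_{l-1},\ R_l^2+\frac32\Big\}.$$

The theorem and the corollary are proved in Appendix A.4. By (a), Theorem 7 implies both Theorem 2 and the bound of Fortier-Dubois et al. (2023) for $n\ge100$. By (b), the growth in the depth becomes polynomial. By (c), the complexity stays bounded as the widths grow, provided that the $R_k$ and $r_k$ do. Neither earlier bound has this property: if every neuron of layer $k$ moves by $r_k$, their complexities are $\frac12\sum_kr_k^2\prod_{l>k}d_{l-1}$ and $\frac12\sum_kd_kr_k^2$.

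## 6 Tightness of the bound

Say that $\Theta\subset\mathbb R^D$ *shatters* the points $\mathbf x_1,\dots,\mathbf x_V$ if, for every $\mathbf y\in\{-1,1\}^V$, some $\theta\in\Theta$ satisfies $y_iG_\theta(\mathbf x_i)\ge\frac12$ for all $i$. A standard argument, given in Appendix A.5, turns shattering into a generalization gap.

**Lemma 9.** *If $\Theta$ shatters $V\ge1$ points, there is a distribution $\mathcal D$ with the following property. For every $n\ge V$, with probability at least $1-e^{-V/32}$, some $\theta\in\Theta$ satisfies*
$$\mathcal L_{\mathcal D}(G_\theta)-\widehat{\mathcal L}_S(G_\theta)\ge\frac1{16}\sqrt{\frac Vn},\qquad\text{and so}\qquad n\,\mathrm{kl}\big(\widehat{\mathcal L}_S(G_\theta)\|\mathcal L_{\mathcal D}(G_\theta)\big)\ge\frac V{128}.$$

Hence, in any valid bound of the form of Theorem 7 with $\delta<1-e^{-V/32}$, the supremum over $\Theta$ of the term in square brackets is at least $V/128$.

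**Theorem 10.**

*(a) Let $d_1=\dots=d_{L-1}=d$, let $R,r>0$, and assume that $\beta=\min\{d,R^2+\frac32\}\ge26$. There is a $\mu$ such that the set $\{\theta:\ r_1\le r,\text{ and }r_k=0,\ R_k=R\text{ for }k\ge2\}$ shatters*
$$\min\big\{d_0,\ \lfloor r^2(\beta/26)^{L-1}\rfloor\big\}\ \text{ points.}$$

*(b) There are absolute constants $c,C>0$ such that the following holds. Let $d_0=\dots=d_{L-1}=d\ge C$ and $C\le L\le2^{d/8}$. There is a $\mu$ such that the ball $\{\theta:\|\theta-\mu\|\le1\}$ shatters at least $c\,d^2L^2\ln d$ points.*

The proofs are in Appendices A.6 and A.7.

**Analysis.** On the set in (a), Corollary 8(c) gives $\mathcal K^\star\le6+\frac12r^2\beta^{L-1}$. So when the input dimension is unrestricted, $\beta$ is the correct factor per layer, up to an absolute constant.

On the ball in (b), $\mathcal K$ reaches $d^{L-2}/2$, whereas $\mathcal K^\star=O(d^2L^2\ln d)$. The new order is therefore optimal up to an absolute constant. In particular, the complexity $\frac12\|\theta-\mu\|^2$ of the plain aggregation is not valid for the tree aggregation.

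**Related lower bounds.** BAM networks have VC dimension $O(D\ln D)$ (Baum and Haussler, 1989). For $L\le d$, part (b) shows that tree aggregation increases this capacity by a factor of order at least $L$. Our proof adapts the bit extraction method of Bartlett et al. (1998, 2019). Since the neurons of (1) do not provide the exact arithmetic used there, we replace it with probability amplification (von Neumann, 1956; Valiant, 1984) and the intermediate value theorem. The order $DL\ln d$ also appears in Vashishtha (2026), as an estimate of the divergence between particular Gaussians for Lipschitz networks. Theorem 10 concerns the generalization gap itself.

## 7 Conclusion and perspectives

The tree aggregation of BAM networks satisfies a PAC-Bayesian bound that is polynomial in the depth, and independent of the widths for bounded weight vectors. The predictor and the form of the bound are unchanged, so the new certificate applies to networks that have already been trained.

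The factor per layer in Corollary 8(c) is determined only up to the constant $26$. Our lower bounds use specially chosen priors, and a random initialization may allow a smaller complexity. We have not run experiments, and the behaviour of (7) as a training objective remains to be studied.

## References

- A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 1998.
- A. R. Barron and J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. arXiv:1809.03090, 2018.
- P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
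- E. B. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.
- F. Biggs and B. Guedj. Differentiable PAC-Bayes objectives with partially aggregated neural networks. *Entropy*, 2021.
- F. Biggs and B. Guedj. Non-vacuous generalisation bounds for shallow neural networks. *ICML*, 2022.
- G. K. Dziugaite and D. M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. *UAI*, 2017.
- L. Fortier-Dubois, B. Leblanc, G. Letarte, F. Laviolette and P. Germain. PAC-Bayesian learning of aggregated binary activated neural networks with probabilities over representations. *Canadian AI*, 2023. arXiv:2110.15137.
- P. Germain, A. Lacasse, F. Laviolette and M. Marchand. PAC-Bayesian learning of linear classifiers. *ICML*, 2009.
- U. Ghai, E. Hazan and Y. Singer. Exponentiated gradient meets gradient descent. *ALT*, 2020.
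- N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.
- M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 1994.
- J. Langford and R. Caruana. (Not) bounding the true error. *NIPS*, 2001.
- G. Letarte, P. Germain, B. Guedj and F. Laviolette. Dichotomize and generalize: PAC-Bayesian binary activated deep neural networks. *NeurIPS*, 2019.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.
- M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR*, 2002.
- L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.
- S. Vashishtha. Dimension-free PAC-Bayes generalization for deep neural networks via Dirichlet processes. arXiv:2610.21340, 2026.
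- J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

## A Supplementary material

### A.1 Proof of Lemma 3

Let $N=2h+1$. One vote changes the majority exactly when the other $2h$ votes are tied. Therefore
$$\mathrm{Maj}_N'(t)=N\binom{2h}h\Big(\frac{1-t^2}4\Big)^h=\frac{N!!}{2^hh!}(1-t^2)^h .$$
Summing over odd $N$ gives
$$\sum_N\pi_A(N)\,\mathrm{Maj}'_N(t)=2A\phi(A)\,e^{A^2(1-t^2)/2}=2A\phi(At)=\frac d{dt}\sigma(At).$$
All terms are nonnegative, so we may integrate termwise from $0$ to $t$. This proves (2).

Taking $t=1$ shows that the odd integers have total mass $\sigma(A)=1-\pi_A(0)$. Next,
$$\sum_NN\pi_A(N)=2\phi(A)\Big(A+A^2\sum_{N\text{ odd}}\frac{A^N}{N!!}\Big)=2A\phi(A)+A^2\sigma(A)=A\chi(A).$$
Finally, $\chi(A)=\mathbb E|A+Z|\le\sqrt{1+A^2}$ for a standard normal $Z$. ∎

### A.2 Proof of Lemma 4

The case $m=\infty$ is standard, so let $m<\infty$. Write $\mathbf a=\mathbf w/\sqrt d$, $\mathbf b=\mathbf u/\sqrt d$ and $\lambda=m/d$.

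**(a)** The votes $\epsilon_ts_{i_t}$ are independent signs with mean $\mathbf a\cdot\mathbf s/A$. By (2), the mean output is $\sigma(\mathbf a\cdot\mathbf s)$.

**(b)** The expected number of draws of index $i$ is $A\chi(A)\cdot g_i/A\le g_i\sqrt{1+A^2}$.

**(c)** Let $g(x)=\sqrt{\lambda^2+x^2}$ and $\tau(x)=\operatorname{arsinh}(x/\lambda)$, so that $g(x)+\epsilon x=\lambda e^{\epsilon\tau(x)}$. We have $A=\sum_ig(a_i)$, and we set $B=\sum_ig(b_i)$.

Under $q^m_{\mathbf w}$, each of the two constant labels has probability $\Phi(-A)$. A list of odd length $N$ has probability
$$\frac{2\phi(A)}{N!!}\prod_{t=1}^N\frac\lambda2e^{\epsilon_t\tau(a_{i_t})}.$$
With $h(x)=-\ln\Phi(-x)$, the expected log-likelihood ratio is thus
$$\mathrm{KL}(q^m_{\mathbf w}\|q^m_{\mathbf u})=\sigma(A)\frac{B^2-A^2}2+2\Phi(-A)\big[h(B)-h(A)\big]+\chi(A)\sum_ia_i\big[\tau(a_i)-\tau(b_i)\big].\tag{8}$$

The function $x^2/2-h(x)=\ln\int_0^\infty\phi(t)e^{-tx}dt$ is convex, so $h''\le1$. Hence
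$$h(B)-h(A)\le\frac{\phi(A)}{\Phi(-A)}(B-A)+\frac{(B-A)^2}2 .$$
Also, $\frac12(B^2-A^2)=A(B-A)+\frac12(B-A)^2$ and $\sigma(A)+2\Phi(-A)=1$. The first two terms of (8) therefore sum to at most $\chi(A)(B-A)+\frac12(B-A)^2$. This gives
$$\mathrm{KL}(q^m_{\mathbf w}\|q^m_{\mathbf u})\le\frac{(B-A)^2}2+\chi(A)\sum_i\Big(g(b_i)-g(a_i)-a_i\big[\tau(b_i)-\tau(a_i)\big]\Big).$$

Since $g'(x)=x/g(x)$ and $\tau'(x)=1/g(x)$, the $i$th summand equals
$$\int_{a_i}^{b_i}\frac{x-a_i}{g(x)}\,dx\le\frac{(b_i-a_i)^2}{2\lambda}=\frac{(u_i-w_i)^2}{2m}.$$
Since $g$ is $1$-Lipschitz, $|B-A|\le\|\mathbf a-\mathbf b\|_1\le\|\mathbf w-\mathbf u\|$. The divergence is thus at most $\frac12(1+\chi(A)/m)\|\mathbf w-\mathbf u\|^2$, and $\chi(A)\le\sqrt{1+A^2}$ finishes the proof. ∎

### A.3 Proofs of Proposition 5 and Lemma 6

**Expected output.** Erasing labels does not change the output, so we work with all labels present. Fix $\mathbf x$. Given the labels of layers $1,\dots,k$, the outputs of the nodes of layer $k+1$ are independent signs. By Lemma 4(a), a node of type $(k+1,j)$ whose children output $\mathbf s$ has conditional mean $\sigma(\mathbf w^j_{k+1}\cdot\mathbf s/\sqrt{d_k})$, whatever $m$ is.

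By induction on $k$, the joint law of the outputs of layer $k$ does not depend on $m$. For $m=\infty$, the mean at the root is $H_\theta(\mathbf x)$ by definition.

**Number of active nodes.** Let $n_k^j$ be the expected number of active nodes of type $(k,j)$ under $Q^m_\theta$. The number of active nodes of type $(k,i)$ is at most the number of active nodes of layer $k+1$ that read input $i$. Whether a node is active depends only on the labels of later layers, so it is independent of the node's own label. Lemma 4(b) then gives
$$n_k^i\le\sum_jn_{k+1}^j\,\rho_i(\mathbf w_{k+1}^j).$$
In the layered graph we also have $n_k^i\le1$. By downward induction, $n_k^j\le\nu_k^j$ in both cases.

**Divergence.** Reveal the surviving labels from layer $L$ down to layer $1$. The set of active nodes of layer $k$ is a function of the labels already revealed, and this function is the same under $Q^m_\theta$ and $Q^m_{\tilde\theta}$. Given the revealed labels, those nodes have independent labels with their prescribed laws. By the chain rule,
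$$\mathrm{KL}(Q^m_\theta\|Q^m_{\tilde\theta})=\sum_jn_1^j\,\tfrac12\|\mathbf w_1^j-\tilde{\mathbf w}_1^j\|^2+\sum_{k\ge2}\sum_jn_k^j\,\mathrm{KL}\big(q^m_{\mathbf w_k^j}\big\|q^m_{\tilde{\mathbf w}_k^j}\big).$$
Lemma 4(c) now yields (6). ∎

**Proof of Lemma 6.** We may assume that $\int e^{-f}d\Pi>0$. Let $\Pi'$ be the probability measure proportional to $e^{-f}\Pi$. The joint laws $\Pi'(dz)\,Q$ and $Z^{-1}\Pi(dz)\,Q_z$ have second marginals $Q$ and $P$. By data processing and the chain rule,
$$\mathrm{KL}(Q\|P)\le\mathrm{KL}(\Pi'\|\Pi/Z)+\int f\,d\Pi'=\ln Z-\ln\int e^{-f}d\Pi .\qquad∎$$

### A.4 Proofs of Theorem 7 and Corollary 8

**The prior.** Let $c_l=(16+|l|)^{-2}$ for $l\in\mathbb Z$. Then $\sum_lc_l\le\frac1{256}+\frac18<0.13$. Let $\Pi_0$ be the measure on $\mathcal M$ with mass $1$ at $\infty$ and mass $c_l$ at $2^l$. For $1\le k\le L$, let
$$\Pi_k=\mathrm{Dirac}(\mathbf U_k)+\frac1L\sum_{l\in\mathbb Z}c_l\,\mathcal N(\mathbf U_k,2^lI_{D_k}).$$
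The product $\Pi=\Pi_0\otimes\dots\otimes\Pi_L$ is a measure on pairs $(\tilde m,\tilde\theta)$. Its mass satisfies
$$Z\le1.13\,(1+0.13/L)^L\le e^{0.26}<4/3 .$$
Let $P=Z^{-1}\int Q^{\tilde m}_{\tilde\theta}\,d\Pi$. This prior depends only on $\mu$ and the graph.

**The divergence.** Fix $\theta$ and $m\in\mathcal M$. Apply Lemma 6 to $Q=Q^m_\theta$, taking $f$ equal to the right-hand side of (6) when $\tilde m=m$ and to $\infty$ otherwise. The $\omega_k^j$ do not depend on $\tilde\theta$, so the integral factorizes:
$$\mathrm{KL}(Q^m_\theta\|P)\le\ln\tfrac43+\gamma(m)+\sum_{k=1}^LJ_k,\qquad J_k=-\ln\int\exp\Big(-\frac12\sum_j\omega_k^j\|\mathbf w_k^j-\tilde{\mathbf w}_k^j\|^2\Big)d\Pi_k .$$
Keeping only the Dirac mass bounds $J_k$ by the first entry of the minimum in (7).

If $v_k>0$, keep instead the Gaussian with index $l=\lceil\log_2v_k\rceil$. Its variance is $tv_k$ for some $t\in[1,2)$, and $\ln(1/c_l)\le\gamma(v_k)$. Computing the Gaussian integral gives
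$$J_k\le\ln L+\gamma(v_k)+\sum_j\bigg[\frac{d_{k-1}}2\ln(1+\omega_k^jtv_k)+\frac{\omega_k^j\|\mathbf w_k^j-\mathbf u_k^j\|^2}{2(1+\omega_k^jtv_k)}\bigg].$$
By concavity of the logarithm and the inequality $\omega/(1+\omega tv_k)\le1/(tv_k)$, the sum is at most
$$\frac{D_k}2\Big[\ln(1+\bar\omega_ktv_k)+\frac1t\Big]\le\frac{D_k}2\Big[\ln(1+\bar\omega_kv_k)+\ln t+\frac1t\Big].$$
On $[1,2]$ we have $\ln t+1/t\le\ln2+\frac12<\ln4$. So $J_k$ is also bounded by the second entry of the minimum. Altogether,
$$\inf_{m\in\mathcal M}\mathrm{KL}(Q_\theta^m\|P)\le\mathcal K^\star(\theta,\mu)+\ln\tfrac43 .$$

**Conclusion.** Apply Theorem 1 with the prior $P$. Its conclusion holds for all $Q^m_\theta$ at once. By Proposition 5 and the linearity of the loss, the two averaged losses are $\widehat{\mathcal L}_S(H_\theta)$ and $\mathcal L_{\mathcal D}(H_\theta)$, for every $m$. Take the infimum over $m$ and use $\frac43\xi(n)\le2\sqrt n$. This proves Theorem 7. ∎

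**Proof of Corollary 8.** For (a), take $m=\infty$ and the first entry of each minimum.

For (b), take $m=\infty$, so that $\bar\omega_k=d^\dagger_{k+1}$ and $\sum_kD_k\bar\omega_kv_k=2\mathcal K$. There are two cases for each layer.

- If $\bar\omega_kv_k\le1$, the first entry is at most $D_k/2\le\frac{D_k}2\ln(4+4\bar\omega_kv_k)$.
- Otherwise $1/d_2^\dagger\le v_k\le2\mathcal K$. Then $\gamma(v_k)\le\gamma(d_2^\dagger+2\mathcal K)$, and we use the second entry.

Jensen's inequality with weights $D_k/D$ gives the stated bound. The last claim follows from $D\le Ld^2$, $d_2^\dagger\le d^L$ and $2\mathcal K\le d^{3L}$.

For (c), take $m=1$, so that $\gamma(m)=2\ln17<6$. For $k\ge2$, Equations (3) and (4) give $\kappa(\mathbf w_k^j)\le\kappa_k$ and
$$\sum_i\rho_i(\mathbf w_k^j)\le\min\big\{d_{k-1},\,A\sqrt{1+A^2}\big\}\le\min\big\{d_{k-1},\,R_k^2+\tfrac32\big\},$$
because $A\sqrt{1+A^2}\le A^2+\frac12$. Summing (5) over $i$ and iterating yields
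$$\sum_j\nu_k^j\le\prod_{l>k}\min\big\{d_{l-1},R_l^2+\tfrac32\big\}.$$
Now use the first entry of each minimum. ∎

### A.5 Proof of Lemma 9

Let $\mathbf x$ be uniform on the $V$ points and let $y$ be an independent fair sign. Then $\mathcal L_{\mathcal D}(G_\theta)=\frac12$ for every $\theta$.

Let $Y_i$ be the sum of the labels observed at $\mathbf x_i$. Choose $\theta\in\Theta$ with $\operatorname{sgn}(Y_i)G_\theta(\mathbf x_i)\ge\frac12$ for all $i$. Its gap is
$$\frac1{2n}\sum_iY_iG_\theta(\mathbf x_i)\ge\frac1{4n}\sum_i|Y_i| .$$

With $\lambda=n/V\ge1$, we have $\mathbb EY_i^2=\lambda$ and $\mathbb EY_i^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives
$$\mathbb E|Y_i|\ge(\mathbb EY_i^2)^{3/2}(\mathbb EY_i^4)^{-1/2}\ge\sqrt\lambda/2,$$
so $\mathbb E\sum_i|Y_i|\ge\sqrt{nV}/2$. Changing one example changes $\sum_i|Y_i|$ by at most $2$. By McDiarmid's inequality, this sum is at least $\sqrt{nV}/4$ with probability at least $1-e^{-V/32}$. This proves the first claim, and Pinsker's inequality gives the second. ∎

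### A.6 Amplification and proof of Theorem 10(a)

**Lemma 11.** *Let $\bar s$ be the average of $q$ independent signs of mean $t$, and let $\varphi(t)=\mathbb E\,\sigma(R\bar s)$. Assume that $\Gamma=(R^{-2}+q^{-1})^{-1}\ge12$. Then $\varphi$ is odd and nondecreasing. For $t\in[0,1]$, it and its iterates satisfy*
$$\varphi(t)\ge1-2e^{-\Gamma t^2/2},\qquad\varphi^{\circ k}(t)\ge\min\big\{\tfrac12,\ (\Gamma/12)^{k/2}\,t\big\}.$$
*For odd $q\ge13$, the same holds for $\varphi=\mathrm{Maj}_q$ with $\Gamma=q$.*

*Proof.* Oddness is clear. We have $\varphi(t)=1-2\Pr(R\bar s+Z<0)$ for an independent standard normal $Z$. The variable $R\bar s+Z$ has mean $Rt$ and is sub-Gaussian with variance proxy $1+R^2/q$. This gives the first inequality.

We next show that $\varphi$ is concave on $[0,1]$. Let $X$ be the sum of $q-1$ of the signs. Then
$$\varphi'(t)=q\,\mathbb E\,\Delta(X),\qquad \Delta(x)=\tfrac12\big[\sigma(R(x+1)/q)-\sigma(R(x-1)/q)\big].$$
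The function $\Delta$ is positive, even and nonincreasing in $|x|$. In particular, $\varphi$ is nondecreasing.

For $t=\tanh\eta$, the law of $|X|$ has a density proportional to $\cosh(\eta x)$ with respect to its law at $t=0$. For $\eta'>\eta\ge0$, the ratio $\cosh(\eta'x)/\cosh(\eta x)$ is nondecreasing in $x\ge0$. So $|X|$ is stochastically increasing in $t$, and $\varphi'$ is nonincreasing on $[0,1)$.

At $t_0=\sqrt{3/\Gamma}\le\frac12$, the first inequality gives $\varphi(t_0)\ge1-2e^{-3/2}>\frac12$. By concavity and monotonicity, $\varphi(t)\ge\min\{\frac12,t\sqrt{\Gamma/12}\}$. Since $\Gamma\ge12$, this inequality can be iterated. The statement on majorities follows by letting $R\to\infty$. ∎

We also use the inequality $\sigma(x)\ge\frac12\min\{1,x\}$ for $x\ge0$. It follows from concavity and $\sigma(1)>\frac12$.

**Proof of Theorem 10(a).** Let $\mathbf U_1=0$, and let all entries of $\mathbf U_2,\dots,\mathbf U_L$ equal $R/\sqrt d$. Let $V$ be the announced number of points, which we may assume to be positive. Take the first $V$ basis vectors $\mathbf e_i$ as the points.

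Given $\mathbf y$, set every row of $\mathbf W_1$ to $rV^{-1/2}\sum_iy_i\mathbf e_i$, and set $\mathbf W_k=\mathbf U_k$ for $k\ge2$. By (1), with $q=d$ in Lemma 11,
$$y_iG_\theta(\mathbf e_i)=\varphi^{\circ(L-1)}\big(\sigma(r/\sqrt V)\big).$$
Here $\Gamma\ge\frac12\min\{R^2,d\}\ge\frac12(\beta-\frac32)\ge\frac{12}{26}\beta\ge12$. By Lemma 11, the right-hand side is at least $\frac12\min\{1,(\beta/26)^{(L-1)/2}r/\sqrt V\}=\frac12$. ∎

### A.7 Bit extraction and proof of Theorem 10(b)

We store of the order of $L\ln d$ labels in each of the order of $Ld^2$ weights. The input is the address of one label, and the network retrieves it.

**Parameters.** Let $q$ be the largest odd integer with $7q+1\le d$. Let $K=\lfloor(L-1)/8\rfloor$, and let $M=2^b$ be the largest power of two with $32M^4\le q$. For $C$ large enough, we have $q\ge512$, $d\le8q$ and $10\le K\le2^q$, and $b$ is at least a constant times $\ln d$.

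Write $[K]=\{1,\dots,K\}$. An *address* is a tuple
$$(k,i,j,t,e)\in[K]\times[q]\times[q]\times[K]\times[b].$$
There are $K^2q^2b\ge c\,d^2L^2\ln d$ addresses.

We read $+1$ as true and $-1$ as false. An address is encoded by a vector $\mathbf x\in\{-1,1\}^d$ that contains a constant $+1$, one-hot codes of $i$, $j$ and $e$, and binary codes of $k-1$ and $t-1$. This uses at most $5q+1$ coordinates, and the others are set to $+1$. We shatter these vectors.

**Hard neurons.** A *hard* neuron has weights $T\mathbf v$, where $\mathbf v\cdot\mathbf s\ne0$ on $\{-1,1\}^d$. As $T\to\infty$, its response $\sigma(T\mathbf v\cdot\mathbf s/\sqrt d)$ tends to $\operatorname{sgn}(\mathbf v\cdot\mathbf s)$. With a constant input available, hard neurons thus realize any threshold function in the limit. This includes copies, conjunctions and disjunctions of literals.

By (1), $G_\theta(\mathbf x)$ is a polynomial in finitely many responses, so it converges as $T\to\infty$. We will obtain margin $\frac34$ in the limit. There are finitely many addresses and labelings, so a single finite $T$ then gives margin $\frac12$ for all of them.

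The hard weights do not depend on the labeling. We let $\mu$ consist of these weights, with zero weights for all other neurons. From now on we work in the limit. Recall from (1) that every neuron receives *independent* signs, whose means are the values of the previous layer.

**Layout.** Each hidden layer contains three groups of neurons.

- At most $5q+1$ neurons copy the encoded address. They are deterministic.
- There are $q$ identical *register* neurons. They are false in layer $1$, and copy the previous register unless stated otherwise. We write $p$ for the probability that a register neuron is true.
- At most $q$ *work* neurons are described below.

**Step 1: lookup ($3K$ layers).** Let $\zeta=(2Kq^3)^{-1/2}$. The free parameters are numbers $z_{k'i'j'}\in[-\zeta,\zeta]$, indexed by $[K]\times[q]\times[q]$. For each $k'\in[K]$ we use a block of three layers.

1. Work neuron $i'$ has weight $z_{k'i'j'}$ on coordinate $j'$ of the code of $j$, and weight $\sum_{j'}z_{k'i'j'}$ on the constant. Its mean is $\sigma(2z_{k'i'j}/\sqrt d)$. These are the only neurons in use that are not hard.
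2. Work neuron $i'$ computes the conjunction of the previous work neuron $i'$ with the conditions $i=i'$ and $k=k'$.
3. The register becomes the disjunction of one register neuron and all the work neurons.

All the conjunctions are surely false, except the one with $(k',i')=(k,i)$. After this step the register therefore has mean $\sigma(2z_{kij}/\sqrt d)$. Moreover,
$$\|\theta-\mu\|^2\le Kq(q+q^2)\zeta^2\le1 .$$

**Step 2: amplification ($K+1$ layers).** In each layer, the register becomes the majority of the previous $q$ register neurons.

Suppose that $z_{kij}=\zeta$. The initial mean is then at least $\zeta/\sqrt d\ge(16Kq^4)^{-1/2}$. We have $(q/12)^K\ge q^{K/2}\ge4Kq^4$, so by Lemma 11 the mean is at least $\frac12$ after $K$ layers. One more layer gives $p\ge1-e^{-q/8}\ge1-\frac1{4M}$.

The final mean is an odd continuous function of $z_{kij}$ alone. By choosing $z_{kij}$, we can thus give $p$ any prescribed value $p_{kij}$ in
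$$J=\Big[\frac1{4M},\ 1-\frac1{4M}\Big].$$

**Comparators.** Let $C_\tau$ be the hard neuron that is true when the fraction of true register neurons exceeds $\tau$. Suppose that $|p-\tau|\ge\frac1{4M}$. By Chebyshev's inequality, $C_\tau$ differs from the truth value of "$p>\tau$" with probability at most
$$\frac{4M^2}q\le\frac1{8M^2}.\tag{9}$$
For $a\in\{0,\dots,M-1\}$, let $I_a=\big[\frac{a+1/4}M,\frac{a+3/4}M\big]\subset J$.

**Step 3: shifts ($4(K-1)$ layers).** Consider the comparators $C_{l/(2M)}$ for $1\le l<2M$. Follow them by a hard neuron $Y$ that is true when
$$\sum_l(-1)^{l+1}\,\mathbb 1[C_{l/(2M)}\text{ is true}]\ge1 .$$
Let $\psi(p)$ be the probability that $Y$ is true. It is a polynomial in $p$.

Both endpoints of $I_a$ are at distance at least $\frac1{4M}$ from all the thresholds. If no comparator errs, the true ones are those with $l\le2a$ at the left endpoint, and those with $l\le2a+1$ at the right endpoint. The alternating sum is then $0$ and $1$ respectively. By (9) and a union bound, $\psi\le\frac1{4M}$ at the left endpoint and $\psi\ge1-\frac1{4M}$ at the right one. The intermediate value theorem gives $\psi(I_a)\supset J$ for every $a$.

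Choosing preimages backwards, we obtain for every sequence $a_1,\dots,a_K\in\{0,\dots,M-1\}$ a point $p\in J$ such that
$$\psi^{\circ(t-1)}(p)\in I_{a_t}\qquad\text{for all }t\in[K].\tag{10}$$

For each $t'=1,\dots,K-1$, the network has a block of four layers, which compute in turn:

1. the $2M-1\le q$ comparators;
2. the neuron $Y$ and the test $t>t'$, which is a threshold function of the binary code of $t-1$;
3. the conjunctions "$Y$ and $t>t'$" and "register and $t\le t'$";
4. their disjunction, which becomes the register.

The block replaces $p$ by $\psi(p)$ if $t>t'$, and leaves it unchanged otherwise. After this step, $p=\psi^{\circ(t-1)}(p_{kij})$.

**Step 4: readout ($3$ layers).** The first layer computes $C_{a/M}$ for $1\le a<M$. The second layer has one neuron for each pair $(a,e')$ such that binary digit $e'$ of $a$ equals $1$. This neuron computes
$$C_{a/M}\ \text{ and }\ \text{not }C_{(a+1)/M}\ \text{ and }\ e=e',$$
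where the middle condition is dropped if $a=M-1$. There are at most $bM\le q$ such neurons. The output neuron is their disjunction.

Suppose that $p\in I_a$. The conjunctions with $e'\ne e$ are surely false. The other $M/2$ conjunctions involve at most $M$ draws of comparators in total. By (9), all these draws are correct with probability at least $1-\frac1{8M}\ge\frac78$. In that case the output is true exactly when digit $e$ of $a$ equals $1$.

**Conclusion.** The construction uses $1+3K+(K+1)+4(K-1)+3=8K+1\le L$ layers. We reach exactly $L$ by inserting copying layers after the first.

Let a labeling $(y_{kijte})$ of the addresses be given. For each $(k,i,j)$ and each $t$, let $a_t$ be the integer whose digit $e$ equals $1$ exactly when $y_{kijte}=1$. Choose $p_{kij}$ by (10), and then $z_{kij}$ by Step 2. At every address, the output equals the label with probability at least $\frac78$. So the margin in the limit is at least $\frac34$, as required. ∎
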